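# How many invariants does polyconvexity need? Sharp bounds for invariant-based neural networks in isotropic hyperelasticity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Many polyconvex neural networks for hyperelasticity apply a convex, monotone function to a list of polyconvex invariants. Several particular lists are known to miss some isotropic polyconvex energies, whereas networks in the signed singular values are universal. This paper asks whether a better or longer list can close the gap. In three dimensions, no finite list can. The best list of $N$ invariants has a worst-case error of exact order $N^{-1/5}$ for energies with a Lipschitz convex representation, and $N^{-2/5}$ if that representation has a Lipschitz gradient. These orders hold for energies and stresses, on arbitrarily small ranges of stretches, and also for incompressible materials. If the invariants are trainable and given by elementary formulas, five parameters per invariant are necessary and sufficient for universal approximation. Finite lists also fail for every other material symmetry.

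**Keywords:** neural networks, hyperelasticity, polyconvexity, invariants, signed singular values

## 1 Introduction

### 1.1 Motivation for invariant-based neural networks

Polyconvexity is the main structural hypothesis of the existence theory of Ball [1977]. A convenient way to combine it with frame-indifference and material symmetry is to feed invariants into a convex, monotone network [Klein et al., 2022; Linden et al., 2023].

Geuken et al. [2025] pointed out that the usual quadratic invariants cannot produce linear growth in the stretches. They introduced the convex signed singular value neural network (CSSV-NN), which averages 24 evaluations of one convex network, and proved a universal approximation theorem for it. Linear growth alone could also be obtained by changing the invariants. It is therefore natural to ask whether some choice of invariants gives universality with a single evaluation.

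### 1.2 Constraints on energies and invariants

A function $\Psi\colon \mathrm{GL}_+(3)\to\mathbb R$ is called *admissible* if it is

1. frame-indifferent and isotropic: $\Psi(Q_1FQ_2)=\Psi(F)$ for all $Q_1,Q_2\in \mathrm{SO}(3)$;
2. polyconvex: $\Psi(F)=\widehat\Psi(F,\operatorname{cof}F,\det F)$ for a real-valued convex function $\widehat\Psi$ on $\mathbb R^{3\times3}\times\mathbb R^{3\times3}\times(0,\infty)$.

Any admissible function may serve as an *invariant*. It need not be smooth or polynomial. With $J=\det F$, a list $I_1,\dots,I_N$ defines the class $\mathcal M(I_1,\dots,I_N)$ of models

$$\Phi=g(I_1,\dots,I_N,J),\tag{1}$$

where $g\colon\mathbb R^N\times(0,\infty)\to\mathbb R$ is convex and non-decreasing in its first $N$ arguments. These models are admissible. Since $g$ is arbitrary, the class covers networks of every depth and width, including volumetric growth terms.

### 1.3 Open question of a universal list of invariants

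The closest earlier work is that of Schneider [2026a]. It derives Jensen-type certificates which show that a number of classical lists and published architectures are not universal. It expressly makes no such claim about finite lists in general. The present paper treats all lists at once and determines how well the best one performs. The main results are:

- An optimal list of $N$ invariants has worst-case error of order $N^{-s/5}$, where $s\in[1,2]$ measures the smoothness of the targets (Theorems 4 and 6).
- The order is the same for incompressible materials, although two invariants already determine their stretches.
- A universal elementary family of trainable invariants needs five parameters, and five suffice (Theorem 7).
- No finite list is universal for any material symmetry group (Theorem 8).

Section 2 reviews the existing designs, and Section 3 introduces the test energies and error measures. Sections 4 and 5 prove the lower and upper bounds. Section 6 treats trainable and anisotropic invariants, and Section 7 concludes.

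## 2 Existing designs of isotropic polyconvex energies

### 2.1 Approach 1: Fixed invariants

Linden et al. [2023] use $|F|^2$ and $|\operatorname{cof}F|^2$ in (1), and Wollner et al. [2026] also use their square roots. Tepole et al. [2025] use separate symmetric convex functions of the singular values of $F$ and of $\operatorname{cof}F$.

There are good reasons to hope for a universal list. Let $\lambda_1\ge\lambda_2\ge\dots$ denote the principal stretches. In two dimensions, the invariants $\lambda_1\pm\lambda_2$ suffice, cf. [Rosakis, 1998]. In three dimensions, $\lambda_1$ and $\lambda_1+\lambda_2\pm\lambda_3$ suffice for isotropic convex functions of $(F,J)$, see Remark 1. The obstruction found below comes from the coupling of $F$ with $\operatorname{cof}F$.

### 2.2 Approach 2: Trainable invariants

The invariants can also be selected during training from a parametrized family. Martonová et al. [2026] learn the exponents in the Ogden sums $\sum_i\lambda_i^\alpha$. Schneider [2026b] proves universality, without assuming isotropy, for Procrustes atoms parametrized by two $3\times3$ matrices. This raises the question of how few parameters a universal family can have.

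### 2.3 Approach 3: Signed singular values

Write $\Psi(\nu)$ for $\Psi(\operatorname{diag}\nu)$. Frame-indifference and isotropy mean that this function is invariant under $\Pi_3$, the group of the 24 signed permutation matrices with an even number of negative entries. Set

$$\tilde\nu=(\nu_2\nu_3,\nu_1\nu_3,\nu_1\nu_2),\qquad \mu(\nu)=(\nu,\tilde\nu)\in\mathbb R^6,\qquad m(\nu)=(\mu(\nu),J(\nu))\in\mathbb R^7 .$$

The group acts orthogonally on $\mathbb R^6$ by $S(a,b)=(Sa,Sb)$ and fixes the seventh coordinate. One has $m(S\nu)=Sm(\nu)$.

**Theorem 1 (Singular value polyconvexity, [Wiedemann & Peter, 2023]).** *A frame-indifferent, isotropic energy is a lower semicontinuous convex function of $(F,\operatorname{cof}F,\det F)$ if and only if $\Psi(\nu)=G(m(\nu))$ for a lower semicontinuous convex $G\colon\mathbb R^7\to\mathbb R\cup\{\infty\}$.*

A CSSV-NN takes for $G$ the $\Pi_3$-average of an input convex network.

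## 3 A five-parameter family of invariants

### 3.1 Orbit maxima and slopes

For $\beta\in\mathbb R^6$ and $\tau>0$ define

$$\ell_\beta(\nu)=\beta\cdot\mu(\nu),\qquad h_\beta(\nu)=\max_{S\in\Pi_3}\ell_\beta(S\nu),\qquad h_{\beta,\tau}(\nu)=\tau\log\sum_{S\in\Pi_3}e^{\ell_\beta(S\nu)/\tau}.$$

The functions $h_\beta$ appear in [Mielke, 2005] and [Wiedemann & Peter, 2023]. Up to scaling, they are parametrized by the unit sphere $\mathbb S^5$. Both $h_\beta$ and $h_{\beta,\tau}$ are admissible by Theorem 1, and

$$0\le h_{\beta,\tau}-h_\beta\le\tau\log24.\tag{2}$$

Let $I$ be an invariant and $\nu^*\in(0,\infty)^3$. Restrict a supporting hyperplane of $\widehat I$ to diagonal matrices and use $I(S\nu)=I(\nu)$. This gives $\beta\in\mathbb R^6$ and $d\in\mathbb R$ with

$$I(\nu)-I(\nu^*)\ge h_\beta(\nu)-\ell_\beta(\nu^*)+d\,\bigl(J(\nu)-J(\nu^*)\bigr)\quad\text{for all }\nu\in(0,\infty)^3.\tag{3}$$

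Any $\beta$ for which (3) holds with some $d$ is called a *slope* of $I$ at $\nu^*$.

### 3.2 Tetrahedral coordinates

The group $\Pi_3$ realizes all permutations of

$$v_0=(1,1,1),\quad v_1=(1,-1,-1),\quad v_2=(-1,1,-1),\quad v_3=(-1,-1,1).$$

For $\beta=(a,b)$, introduce the points $p_i=\frac14(v_i\cdot a,\,v_i\cdot b)$ and $q_i=(v_i\cdot\nu,\,v_i\cdot\tilde\nu)$ in $\mathbb R^2$. This identifies $\beta$ with a quadruple of zero sum. Since $\sum_i v_i\otimes v_i=4\,\mathrm{id}$, we have $|\beta|^2=4\sum_i|p_i|^2$ and

$$\ell_\beta(S\nu)=\sum_{i=0}^3p_i\cdot q_{\sigma(i)},\qquad\text{where }S^Tv_i=v_{\sigma(i)}.\tag{4}$$

As $\sum_i q_i=0$, a common translation of the $p_i$ does not affect (4). Direct calculation gives

$$q_0-q_k=2(\nu_i+\nu_j)\,(1,\nu_k)\qquad\text{for }\{i,j,k\}=\{1,2,3\}.\tag{5}$$

### 3.3 Error measures

Let $\Sigma=\{\nu\in(0,\infty)^3:J(\nu)=1\}$. Put $M=(0,\infty)^3$ in the compressible case and $M=\Sigma$ in the incompressible case. Fix a nonempty open subset $V$ of $M$ with compact closure in $M$. Let $\operatorname{err}(f)$ be any one of

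$$\sup_V|f|\qquad\text{or}\qquad\|\nabla f\|_{L^p(V)},\quad1\le p\le\infty .$$

The gradient is taken along $M$. It consists of the principal first Piola–Kirchhoff stresses, modulo the pressure if $M=\Sigma$. Thus $p=2$ corresponds to training on the mean squared stress error.

For $s\in[1,2]$, the target class $\mathcal B^s$ consists of the energies $G\circ m$ with $G\colon\mathbb R^7\to\mathbb R$ convex, $\Pi_3$-invariant and 1-Lipschitz. If $s>1$, we also require that $G$ is differentiable with

$$|\nabla G(x)-\nabla G(y)|\le|x-y|^{s-1}.$$

Every admissible energy agrees on $V$ with a multiple of an element of $\mathcal B^1$. To see this, take the supremum over $\nu^*\in V$ of the minorants in (3), whose coefficients can be chosen bounded. The error of the best list is

$$E_N^s=\inf_{I_1,\dots,I_N}\ \sup_{\Psi\in\mathcal B^s}\ \inf_{\Phi\in\mathcal M(I_1,\dots,I_N)}\operatorname{err}(\Phi-\Psi).$$

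In Sections 4 and 5, the constants $c,C>0$ may change from line to line. They never depend on $N$, on the invariants or on $g$.

**Remark 1.** If $b=0$, one may assume $a_1\ge a_2\ge|a_3|$. Then $h_\beta=\sum_i a_i\lambda_i$ is a non-negative combination of $\lambda_1$ and $\lambda_1+\lambda_2\pm\lambda_3$. This is why a finite list suffices without the cofactor.

**Remark 2.** Each $h_{\beta,\tau}$ is a CSSV-NN with 23 Softplus neurons. Enumerate the linear forms $x\mapsto\beta\cdot Sx/\tau$ as $L_1,\dots,L_{24}$, and put $z_0=0$ and $z_i=\log(1+e^{z_{i-1}+L_i-L_{i+1}})$. Then $z_{23}+L_{24}=\log\sum_ie^{L_i}$, and the group average of $L_{24}$ is zero.

## 4 Lower bound for arbitrary lists of invariants

The idea is that a single kink of $h_\beta$ can determine $\beta$ up to scaling. Kinks of convex functions do not cancel in a non-negative sum, so some invariant must have a slope that produces almost the same kink. A related principle underlies the inapproximability of indecomposable polytopes by Minkowski sums [Shephard, 1964], which has been used for depth bounds by Bakaev et al. [2025].

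The kink will lie between the two group elements

$$S_1\nu=(\nu_1,-\nu_3,-\nu_2),\qquad S_2\nu=(-\nu_3,-\nu_1,\nu_2).$$

Since $(S_1-S_2)\nu=(\nu_1+\nu_3,\nu_1-\nu_3,-2\nu_2)$, the map $T=(S_1-S_2)^T$ is invertible on $\mathbb R^6$. Moreover,

$$\ell_\beta(S_1\nu)-\ell_\beta(S_2\nu)=\ell_{T\beta}(\nu).$$

After permuting the axes, $V$ contains the closure of an open coordinate box $U$ on which $\nu_1>\nu_2>\nu_3$. Put $X=\mathbb R^7$ in the compressible case and $X=\mathbb R^6\times\{0\}$ in the incompressible case.

**Lemma 2 (Test states).** *There are $\beta^0\in\mathbb S^5$, states $\nu^0,\dots,\nu^n,w^1,\dots,w^5\in U$, and $R_0=\mathrm{id},R_1,\dots,R_n\in\Pi_3$ with the following properties.*

*(a) $R_i$ is the unique maximizer of $S\mapsto\ell_{\beta^0}(S\nu^i)$.*

*(b) The convex hull of the vectors $m(R_i\nu^i)-m(\nu^0)$ is a neighborhood of $0$ in $X$.*

*(c) At each $w^k$ the maximizers are exactly $S_1$ and $S_2$, and $\nabla\ell_{T\beta^0}(w^k)\ne0$. The five vectors $\mu(w^k)$ are linearly independent.*

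*Proof.* Fix $t\in U$. Since $\ell_{(a,b)}(r\nu)=\ell_{(ra,r^2b)}(\nu)$, rescaling allows us to assume $J(t)=1$. We work on $\Sigma$, with coordinates $(\nu_1,\nu_3)$, and normalize $\beta^0$ at the end.

*Step 1: Three competing permutations.* For $\delta\ge0$ define $\beta$, up to translation of the quadruple, by

$$p_0=(\delta,0),\qquad p_1=(t_1,-1),\qquad p_2=0,\qquad p_3=(-t_3,1).$$

By (5), at $\nu=t$ the product $p_1\cdot q_k$ is maximal exactly for $k\in\{0,1\}$, and $p_3\cdot q_k$ exactly for $k\in\{0,3\}$. Hence, for small $\delta$ and for $\nu$ in a small coordinate square around $t$, every maximizer of (4) satisfies

$$(\sigma(1),\sigma(3))\in\{(1,3),(0,3),(1,0)\}.$$

The first components of $q_0,\dots,q_3$ are strictly decreasing. For $\delta>0$, a maximizer therefore also satisfies $\sigma(0)<\sigma(2)$. In one-line notation, this leaves $(0,1,2,3)$, $(1,0,2,3)$ and $(2,1,3,0)$, which correspond to $\mathrm{id}$, $S_1$ and $S_2$. Their values $f_0,f_1,f_2$ satisfy

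$$f_1-f_0=2(\nu_2+\nu_3)(t_1-\delta-\nu_1),$$

$$f_2-f_0=2(\nu_1+\nu_2)(\nu_3-t_3)-2\delta(\nu_1+\nu_3).$$

For $\delta=0$, the square splits into four quadrants:

| | $\nu_1<t_1$ | $\nu_1>t_1$ |
|---|---|---|
| $\nu_3>t_3$ | $f_1,f_2>f_0$, and $f_1-f_2$ takes both signs | $f_2$ is strictly largest |
| $\nu_3<t_3$ | $f_1$ is strictly largest | $f_0$ is strictly largest |

For $k=0,1,2$, choose $\nu^k$ in the quadrant where the table lists $f_k$ as strictly largest. Set $R_1=S_1$ and $R_2=S_2$.

*Step 2: No supporting hyperplane.* We claim that, if these three states are close enough to $t$, no $z\in\mathbb R^6\setminus\{0\}$ satisfies

$$\ell_z|_\Sigma\text{ has a local minimum at }\nu^0,\qquad\ell_z(S_k\nu^k)\ge\ell_z(\nu^0)\quad(k=1,2).\tag{6}$$

Suppose that $z$ satisfies (6). For a Lagrange multiplier $\pi$, the multi-affine polynomial $\ell_z-\pi J$ has a critical point at $\nu^0$. Put $\eta_i=\nu_i/\nu_i^0-1$. For all $\nu\in\mathbb R^3$ with $J(\nu)=1$ we then have

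$$\ell_z(\nu)-\ell_z(\nu^0)=\kappa_1\eta_2\eta_3+\kappa_2\eta_1\eta_3+\kappa_3\eta_1\eta_2+\omega\,\eta_1\eta_2\eta_3.\tag{7}$$

The vector $(\kappa_1,\kappa_2,\kappa_3,\omega)$ is nonzero, and we normalize it to length one. The quadratic part of (7) is non-negative on the tangent plane $\sum_i\eta_i=0$. In particular, $\kappa_1\le0$.

At $S_1\nu^1$ all three $\eta_i$ are negative; for $\eta_1$ this follows from $\nu_1^1<t_1<\nu_1^0$. Dividing (7) by $\eta_2\eta_3$ gives

$$\kappa_1+\eta_1\Bigl(\omega+\frac{\kappa_2}{\eta_2}+\frac{\kappa_3}{\eta_3}\Bigr)\ge0,\qquad\text{and hence}\qquad\omega+\frac{\kappa_2}{\eta_2}+\frac{\kappa_3}{\eta_3}\le0.\tag{8}$$

If the claim fails, let the three states tend to $t$ and pass to a limit of the normalized coefficients. In (8) we have $\eta_1\to0$, so $\kappa_1=0$ in the limit. The quadratic condition becomes

$$-(\eta_2+\eta_3)(\kappa_2\eta_3+\kappa_3\eta_2)\ge0\quad\text{for all }\eta_2,\eta_3\in\mathbb R.$$

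This forces $\kappa_2=\kappa_3=-\kappa$ with $\kappa\ge0$. In (8) we also have $1/\eta_2\to-t_2/(t_2+t_3)$ and $1/\eta_3\to-t_3/(t_2+t_3)$. Thus $\omega\le-\kappa$.

At the limit $S_2t$ of $S_2\nu^2$, one has $\eta_1<0$, $\eta_2<-1$ and $\eta_3=t_2/t_3-1>0$. Dividing (7) by $\eta_1\eta_2\eta_3>0$ gives $\omega\ge\kappa(1/\eta_2+1/\eta_3)$, and the bracket exceeds $-1$. Hence $\kappa=\omega=0$. This contradicts the normalization and proves the claim. Fix $\nu^0,\nu^1,\nu^2$ accordingly.

*Step 3: A generic kink.* In the remaining quadrant, choose a closed rectangle $D$ on which $f_1-f_2$ takes both signs for $\delta=0$. Now fix a small $\delta>0$. Every $\beta^0$ close to $\beta$ then has three properties:

- (a) holds for $i=0,1,2$;
- all maximizers on $D$ belong to $\{S_1,S_2\}$;
- $\ell_{T\beta^0}$ takes both signs on $D$.

Write $\gamma=T\beta^0=(a,b)$ and $(x,y)=(\nu_1,\nu_3)$. On $\Sigma$,

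$$P_\gamma(x,y):=xy\,\ell_\gamma=x(a_3+b_2x)\,y^2+(a_1x^2+b_1)\,y+(a_2+b_3x).$$

For $\gamma$ outside a proper algebraic set, $b_2\neq0$, the three coefficients have no common zero, and the discriminant in $y$ has four simple complex zeros. The last condition can be met, since $a=(1,\frac12,\frac12)$, $b=0$ gives the discriminant $x^4-x$. As $T$ is invertible, we can choose $\beta^0$ so that all three conditions hold. Then $P_\gamma$ is irreducible by Gauss's lemma and has degree two in each variable.

Because $P_\gamma$ changes sign, it has infinitely many zeros in the interior of $D$. By Bézout's theorem, its gradient vanishes at only finitely many of them. Suppose that $\ell_{\gamma'}$ vanishes at all the others. The same theorem shows that $P_\gamma$ divides $P_{\gamma'}$, and comparing degrees gives $\gamma'\in\mathbb R\gamma$. The vectors $\mu(w)$ at these zeros therefore span the five-dimensional space $\gamma^\perp$. Choosing a basis yields (c).

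*Step 4: The convex hull.* Let $O\subset U\cap\Sigma$ be a neighborhood of $\nu^0$ in $\Sigma$ on which $\mathrm{id}$ is the unique maximizer. Consider the vectors $\mu(\nu)-\mu(\nu^0)$ for $\nu\in O\cup\{S_1\nu^1,S_2\nu^2\}$. By Step 2, they lie in no closed half-space with $0$ on its boundary. So $0$ is interior to their convex hull, and hence to the convex hull of finitely many of them. Adding the corresponding states of $O$, with $R_i=\mathrm{id}$, gives (b) for $M=\Sigma$. In the compressible case, add two further states near $\nu^0$, one with $J>1$ and one with $J<1$. ∎

**Lemma 3 (Rigidity).** *There are an open cap $B\subset\mathbb S^5$ of diameter less than one, a nonempty open set $U_0\subset V$, and constants $\varepsilon_0,C>0$ with the following property. Let $\beta\in B$ and $\Phi\in\mathcal M(I_1,\dots,I_N)$. Suppose that $\Phi-h_\beta=e_1+e_2$ on $V$, where $e_1,e_2$ are locally Lipschitz and*

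$$\sup_V|e_1|+\|\nabla e_2\|_{L^1(V)}\le\varepsilon\le\varepsilon_0.$$

*Then there is a subset of $U_0$ of at least half its measure such that, for every $\nu^*$ in it and every choice of slopes $\beta_j$ of the $I_j$ at $\nu^*$, some $\beta_j\ne0$ satisfies*

$$\min_\pm\Bigl|\beta\pm\frac{\beta_j}{|\beta_j|}\Bigr|\le C\varepsilon.\tag{9}$$

*If $e_2=0$, the subset can be taken to be $U_0$.*

*Proof. Step 1: Selection of states.* By Lemma 2 and continuity, there are neighborhoods $U_i\subset U$ of the $\nu^i$, coordinate boxes $W_k\subset U$ around the $w^k$, and a cap $B$ around $\beta^0$ such that the following holds for all $\beta\in B$.

- $h_\beta=\ell_\beta\circ R_i$ on $U_i$, and $h_\beta=\max(\ell_\beta\circ S_1,\ell_\beta\circ S_2)$ on $W_k$.
- For any choice of states from these sets, the hull in (b) contains a fixed ball around $0$ in $X$, and the $5\times6$ matrix with rows $\mu(w^k)$ has all five singular values at least $c$.
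- $\ell_{T\beta}$ has opposite signs on two opposite faces of $W_k$.

For the last point, use $\ell_{T\beta^0}$ as one of the local coordinates and choose $B$ last.

By Poincaré's inequality, subtracting a constant from $\Phi$ and $e_2$ gives $\|e_2\|_{W^{1,1}(U)}\le C\varepsilon$. Hence $|e_2|\le C\varepsilon$ on at least half of each $U_i$. By Fubini's theorem, each $W_k$ contains a coordinate line joining the two faces on which the one-dimensional $W^{1,1}$ norm of $e_2$ is at most $C\varepsilon$. Thus $|e_2|\le C\varepsilon$ on this line, and the line contains a zero of $\ell_{T\beta}$.

We may therefore move the test states within their neighborhoods so that $|\Phi-h_\beta|\le C\varepsilon$ at all of them and $\ell_{T\beta}(w^k)=0$. The state $\nu^0=\nu^*$ can be any point of a set of at least half the measure of $U_0$, and any point of $U_0$ if $e_2=0$.

*Step 2: The mean slope.* Take a subgradient of $g$ at $(I_1,\dots,I_N,J)(\nu^*)$. Its first $N$ components $\alpha_j$ are non-negative. Together with (3), it gives

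$$\Phi(\nu)-\Phi(\nu^*)\ge\sum_j\alpha_jh_{\beta_j}(\nu)-\ell_{\bar\beta}(\nu^*)+\bar d\,\bigl(J(\nu)-J(\nu^*)\bigr),\qquad\bar\beta=\sum_j\alpha_j\beta_j,\tag{10}$$

for some $\bar d\in\mathbb R$ and all $\nu\in M$. If $M=\Sigma$, we take $\bar d=0$.

Insert $\nu=\nu^i$ and use $h_{\beta_j}(\nu^i)\ge\ell_{\beta_j}(R_i\nu^i)$. The left side is at most $\ell_\beta(R_i\nu^i)-\ell_\beta(\nu^*)+C\varepsilon$, so

$$(\bar\beta-\beta,\bar d)\cdot\bigl(m(R_i\nu^i)-m(\nu^*)\bigr)\le C\varepsilon\quad\text{for all }i.$$

Since the hull of these vectors contains a fixed ball,

$$|\bar\beta-\beta|+|\bar d|\le C\varepsilon.\tag{11}$$

*Step 3: The individual slopes.* For every $\gamma\in\mathbb R^6$,

$$h_\gamma(w^k)\ge\tfrac12\bigl(\ell_\gamma(S_1w^k)+\ell_\gamma(S_2w^k)\bigr)+\tfrac12|\ell_{T\gamma}(w^k)|.$$

For $\gamma=\beta$, equality holds and the last term vanishes. Inserting $\nu=w^k$ into (10) and using (11) therefore yields

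$$\sum_j\alpha_j\,|\ell_{T\beta_j}(w^k)|\le C\varepsilon,\qquad k=1,\dots,5.\tag{12}$$

The linear map $\gamma\mapsto(\ell_{T\gamma}(w^k))_{k=1}^5$ has five singular values bounded below, and its kernel is $\mathbb R\beta$. Thus

$$\sum_j\alpha_j\operatorname{dist}(\beta_j,\mathbb R\beta)\le C\varepsilon.$$

For small $\varepsilon_0$, (11) also gives $\sum_j\alpha_j|\beta_j|\ge|\bar\beta|\ge\frac12$. So some $\beta_j\neq0$ has $\operatorname{dist}(\beta_j,\mathbb R\beta)\le C\varepsilon|\beta_j|$, which implies (9). ∎

**Theorem 4 (Lower bound for every list of invariants).** *For $s\in[1,2]$, for each of the error measures, and for both compressible and incompressible materials, there is $c>0$ such that*

$$E_N^s\ge c\,N^{-s/5}\qquad\text{for all }N\ge1.$$

*The bound already holds for the targets in $\mathcal B^s$ that are CSSV-NNs with 23 Softplus neurons.*

*Proof.* Let $|\beta|=1$ and $\tau\le1$. The convex function $G$ that defines $h_{\beta,\tau}$ satisfies $|\nabla G|\le1$ and $\|\nabla^2G\|\le1/\tau$. Hence

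$$|\nabla G(x)-\nabla G(y)|\le\min\{2,|x-y|/\tau\}\le2\,(|x-y|/\tau)^{s-1},$$

and $\frac12\tau^{s-1}h_{\beta,\tau}\in\mathcal B^s$. By Remark 2, these targets are networks of the stated size.

Suppose that a list of $N$ invariants approximates all of them, for $\beta\in B$, with error less than $\tau^s$. The model class is a cone. After rescaling and using (2), each $\beta\in B$ therefore satisfies the hypothesis of Lemma 3 with $\varepsilon=C\tau$, provided $\tau$ is below a fixed threshold $\tau_0$.

For a large constant $K$, choose at least $c(K\tau)^{-5}$ points of $B$ at mutual distance at least $K\tau$. By averaging over $U_0$, there is one state $\nu^*$ at which the conclusion of Lemma 3 holds for at least half of these points. Fix slopes $\beta_1,\dots,\beta_N$ there. If $K$ is large and $\tau_0$ is small, each $\beta_j$ satisfies (9) for at most one of the points. Thus $N\ge c_0\tau^{-5}$ for a constant $c_0>0$.

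This is false for $\tau=c_1N^{-1/5}$ with $c_1\le\tau_0$ and $c_1^5<c_0$. Therefore $E_N^s\ge c_1^sN^{-s/5}$. ∎

## 5 Lists of invariants that attain the bound

The optimal invariants are functions $h_\beta$ whose parameters lie on a grid. For $s>1$, the grid is fine only where two of the points $p_i$ are close. Put $s'=s/(s-1)$ and $\phi(r)=r^{s'}$ if $s>1$, and $\phi=0$ if $s=1$.

**Lemma 5 (Graded grid of directions).** *For $\vartheta,\varepsilon\in(0,1]$ there is a set $\Gamma\subset\mathbb S^5$ of at most $C(s,\vartheta)\,\varepsilon^{-5/s}$ points with the following property. Every $\gamma\in\mathbb R^6$ with $|\gamma|\le2$ is a convex combination of finitely many vectors $\gamma+\xi_k\in[0,\infty)\Gamma$ such that*

$$|S\xi_k-\xi_k|\le\vartheta\,\bigl(\phi(|S\gamma-\gamma|)+\varepsilon\bigr)\qquad\text{for all }S\in\Pi_3.\tag{13}$$

*Proof.* Let $\vartheta'$ be a sufficiently small multiple of $\vartheta$, depending on $s$. For $s=1$, take the directions of a grid of spacing at most $\vartheta'\varepsilon$ on the faces of $[-1,1]^6$.

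Let $s>1$ and $\gamma\ne0$. Join the four points $p_i$ of $\gamma$ by a minimal spanning tree for the maximum norm. For each of the finitely many possible trees, the three edge vectors provide linear coordinates $y_1,\dots,y_6$ on $\mathbb R^6$. Those of $\gamma$ satisfy $|y_i|\le2$.

By minimality, no edge on the path from $p_i$ to $p_j$ is longer than $|p_i-p_j|_\infty$. Since $S$ permutes the four points, (13) follows by summing along paths, provided that each edge vector $u$ of $\gamma$ is changed by at most

$$2^{s'}\vartheta'\bigl(|u|_\infty^{s'}+\varepsilon\bigr).\tag{14}$$

Put $r_l=2^l\varepsilon^{1/s'}$ for $l\ge0$, and note that

$$\sum_{l\ge0}r_l^{1-s'}\le C\varepsilon^{-1/s}.\tag{15}$$

Let $Y$ be a grid in $[-4,4]$ with spacing at most $\vartheta'\varepsilon$ for $|y|\le r_0$, and at most $\vartheta'r_l^{s'}$ for $r_l\le|y|\le r_{l+1}$. A cell containing $y$ then has length at most $\vartheta'(|y|^{s'}+\varepsilon)$. By (15), $C\varepsilon^{-1/s}$ points suffice for $Y$. For each $r_l\le4$, let $Y_l$ be a grid in $[-r_l,r_l]$ with spacing at most $\vartheta'r_l^{s'}$ and at most $Cr_l^{1-s'}$ points.

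Number the coordinates so that $|y_1|$ is largest and $y_2$ belongs to the same edge. Let $l$ be minimal with $r_l\ge|y_1|$, and put $\hat y=(r_l/|y_1|)\,y$. Then $\hat y$ is a convex combination of the corners of its cell in the grid

$$\{\pm r_l\}\times Y_l\times Y^4.$$

Multiply these corners by $|y_1|/r_l\le1$ to obtain the vectors $\gamma+\xi_k$. If $l=0$, every coordinate changes by at most $2\vartheta'\varepsilon$. If $l>0$, then $r_l\le2|y_1|$ and $|\hat y_i|\le2|y_i|$. In both cases (14) holds.

Let $\Gamma$ consist of the directions of all these grid points, for all trees, numberings and levels. By (15), there are at most $C\varepsilon^{-4/s}\sum_lr_l^{1-s'}\le C\varepsilon^{-5/s}$ of them. ∎

**Theorem 6 (Optimal lists of invariants).** *Let $s\in[1,2]$ and $\varepsilon\in(0,1]$. There are $N\le C\varepsilon^{-5/s}$ invariants $h_{\beta_1},\dots,h_{\beta_N}$ such that, for every $\Psi\in\mathcal B^s$, some model of the form (1) satisfies*

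$$\Phi=\Psi+\tfrac\varepsilon3\,(2\lambda_1+\lambda_2)\qquad\text{on }V.\tag{16}$$

*Consequently, for each of the error measures and for both compressible and incompressible materials,*

$$c\,N^{-s/5}\le E_N^s\le C\,N^{-s/5}\qquad\text{for all }N\ge1.$$

*Proof.* By symmetry it suffices to prove (16) on $\mathcal C=\{\nu_1\ge\nu_2\ge\nu_3>0,\ |\nu|\le L\}$, where $L=\sup_V|\nu|$.

*Step 1: The added term.* Let $\rho=\frac13(2,1,0,0,0,0)$. For $\nu\in\mathcal C$ and $S\in\Pi_3$,

$$\ell_\rho(\nu)-\ell_\rho(S\nu)\ge c\,|\nu-S\nu|\ge c'\,|\mu(\nu)-\mu(S\nu)|.\tag{17}$$

Indeed, each of $(1,0,0)$, $(1,1,0)$ and $(1,1,1)$ is the unique maximizer of $\ell_\rho$ on its orbit. This gives the first inequality for these three vectors, and the triangle inequality extends it to their non-negative combinations. The second inequality holds because $\mu$ is Lipschitz on bounded sets. In particular, $h_\rho=\ell_\rho=\frac13(2\lambda_1+\lambda_2)$ on $\mathcal C$.

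*Step 2: A candidate minorant.* Let $\Psi=G\circ m\in\mathcal B^s$ and $\Psi_\varepsilon=\Psi+\varepsilon h_\rho$. Fix $\nu^*\in\mathcal C$, and let $(x,J)\mapsto\beta\cdot x+dJ+d_0$ support $G$ at $m(\nu^*)$. Put $\gamma=\beta+\varepsilon\rho$, so that $|\gamma|\le2$.

Apply Lemma 5 with a constant $\vartheta=\vartheta(s,L)$ that is fixed below. It gives weights $\pi_k\ge0$ with $\sum_k\pi_k=1$ and $\sum_k\pi_k\xi_k=0$. Define

$$\Lambda=\sum_k\pi_k\,h_{\gamma+\xi_k}+dJ+d_0 .$$

Since $h_{\gamma+\xi_k}\ge\ell_{\gamma+\xi_k}$, we have $\Lambda(\nu^*)\ge\Psi_\varepsilon(\nu^*)$.

*Step 3: $\Lambda\le\Psi_\varepsilon$ on $\mathcal C$.* Fix $\nu\in\mathcal C$ and set

$$A(S)=\Psi(\nu)-\ell_\beta(S\nu)-dJ(\nu)-d_0,\qquad\Delta(S)=A(S)+\varepsilon\bigl(\ell_\rho(\nu)-\ell_\rho(S\nu)\bigr).$$

The number $A(S)$ is the value at $m(\nu)$ of $f(x,J)=G(x,J)-S^T\beta\cdot x-dJ-d_0$. This function is non-negative because $G$ is invariant. If $s>1$, minimizing over $u$ in

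$$0\le f(z+u)\le f(z)+\nabla f(z)\cdot u+|u|^s/s$$

gives $f\ge|\nabla f|^{s'}/s'$. Thus $A(S)\ge|\zeta-S^T\beta|^{s'}/s'$, where $\zeta=\nabla_xG(m(\nu))$ does not depend on $S$.

Let $S_0$ minimize $\Delta$, and put $y=\mu(S_0\nu)$. For any $S$, put $R=SS_0^T$. Then $Ry=\mu(S\nu)$ and $|R\beta-\beta|=|S^T\beta-S_0^T\beta|$. The bound on $A$, inequality (17) and the triangle inequality give

$$2\Delta(S)\ge\Delta(S)+\Delta(S_0)\ge c\,\bigl(\phi(|R\beta-\beta|)+\varepsilon|Ry-y|\bigr).$$

Now $|Ry-y|\le C$ and $\phi(|R\gamma-\gamma|)\le C(\phi(|R\beta-\beta|)+\varepsilon)$. Hence there is $\vartheta\in(0,1]$, depending only on $s$ and $L$, with

$$\Delta(S)\ge\vartheta\,\bigl(\phi(|R\gamma-\gamma|)+\varepsilon\bigr)\,|Ry-y|.\tag{18}$$

This is the constant used in Step 2.

The orthogonal map $R$ has order at most four, so the nonzero singular values of $R-\mathrm{id}$ exceed one. Also, $Ry-y$ is orthogonal to the fixed space of $R$. With (13) and (18), this implies

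$$\xi_k\cdot(Ry-y)\le|R\xi_k-\xi_k|\,|Ry-y|\le\Delta(S).$$

Therefore

$$\ell_{\gamma+\xi_k}(S\nu)+dJ(\nu)+d_0=\Psi_\varepsilon(\nu)-\Delta(S)+\xi_k\cdot Ry\le\Psi_\varepsilon(\nu)+\xi_k\cdot y .$$

Maximizing over $S$ and averaging over $k$ gives $\Lambda(\nu)\le\Psi_\varepsilon(\nu)$.

*Step 4: The outer function.* Let $\Gamma=\{\beta_1,\dots,\beta_N\}$. Each $\Lambda$ is an affine function of $(h_{\beta_1},\dots,h_{\beta_N},J)$ whose first $N$ coefficients are non-negative. All coefficients are bounded uniformly in $\nu^*$, because $\sum_SS=0$ and (13) give $|\xi_k|\le\max_S|S\xi_k-\xi_k|\le C$. The supremum $g$ of these affine functions over $\nu^*\in\mathcal C$ is therefore finite, convex and non-decreasing in the first $N$ arguments. By Steps 2 and 3, it satisfies (16).

Finally, $\operatorname{err}(\varepsilon h_\rho)\le C\varepsilon$. This proves the upper bound on $E_N^s$ for large $N$, and constant models cover the remaining $N$. The lower bound is Theorem 4. ∎

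**Remark 3.** The invariants $h_{\beta_j}$ are only Lipschitz. The coefficients of $g$ have bounded sum, so by (2) the energy bound is retained with the analytic invariants $h_{\beta_j,\varepsilon}$.

## 6 Trainable invariants and other material symmetries

### 6.1 Five parameters are necessary and sufficient

A family of invariants $(I_\theta)_{\theta\in\Theta}$ is *universal on $V$* if every admissible energy is a uniform limit on $V$ of models $g(I_{\theta_1},\dots,I_{\theta_N},J)$. Here $N$, $g$ and all $\theta_j$ may depend on the target and on the accuracy.

Counting parameters requires a regularity assumption, since a space-filling curve would parametrize $\mathbb S^5$ by one number. Call the family *elementary* if $\Theta$ and $(\theta,\nu)\mapsto I_\theta(\nu)$ are definable in the real field with exponentiation. This covers every finite formula built from arithmetic operations, real powers, $\exp$, $\log$, maxima and singular values. The number of parameters is $\dim\Theta$.

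This structure is o-minimal [Wilkie, 1996]. We use two consequences [van den Dries, 1998, Chapters 4 and 6]. First, a definable family of nonempty sets has a definable selection. Second, the dimension of a definable set does not increase under definable maps or under closure.

**Theorem 7 (Number of trainable parameters).** *No elementary family with at most four parameters is universal on $V$. The elementary five-parameter family $(h_\beta)_{\beta\in\mathbb S^5}$ is universal on $V$. Both statements hold for compressible and for incompressible materials.*

*Proof.* The second statement follows from Theorem 6 with $s=1$.

For the first, fix $\nu^*\in U_0$. Condition (3) is definable, so there is a definable choice $\theta\mapsto\beta_\theta$ of slopes at $\nu^*$. The closure of

$$\{\pm\beta_\theta/|\beta_\theta|:\ \beta_\theta\ne0\}$$

has dimension at most four and cannot contain the cap $B$. Choose $\beta\in B$ at distance $\delta>0$ from it. By Lemma 3 with $e_2=0$, every model built from the family satisfies

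$$\sup_V|\Phi-h_\beta|\ge\min\{\varepsilon_0,\delta/C\}.\qquad∎$$

For example, one may use all polyconvex Ogden sums together with all Schatten and Ky Fan norms of $F+t\operatorname{cof}F$, $t\in\mathbb R$. The resulting networks are still not universal. By (2), they also miss some analytic energy $h_{\beta,\tau}$.

### 6.2 Arbitrary material symmetry

An isotropic energy has every material symmetry. The next theorem therefore shows that no finite system is expressive in the sense of Schneider [2026a], whatever the symmetry group.

**Theorem 8 (Finite lists fail for every symmetry group).** *Let $I_1,\dots,I_N$ be frame-indifferent and polyconvex, but not necessarily isotropic, and let $V\subset(0,\infty)^3$ be open and nonempty. Then some isotropic polyconvex energy is not a uniform limit of models (1) on $\{\operatorname{diag}\nu:\nu\in V\}$.*

*Proof.* Choose $\nu^*\in V$ with distinct entries, and label the axes so that $\nu_3^*$ is the smallest. The matrix $S=\operatorname{diag}(-1,-1,1)$ is a rotation. By frame-indifference, (3) holds for each $I_j$ with $\max(\ell_{\beta_j},\ell_{\beta_j}\circ S)$ in place of $h_{\beta_j}$, for suitable $\beta_j$.

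Put $w_r=(\nu_1^*,\nu_2^*,r)$ and $f_\gamma(r)=\ell_\gamma(w_r)-\ell_\gamma(Sw_r)$, which is affine in $r$. Choose $t<\nu_3^*$ with $w_t\in V$ that is not a zero of any $f_{\beta_j}\not\equiv0$. Then $|f_{\beta_j}'|\le C|f_{\beta_j}(t)|$ for all $j$. In this proof, constants may depend on the list.

Take $\beta=(-tv_0,v_0)$. By (5), $h_\beta=\ell_\beta$ on $\{\min_i\nu_i\ge t\}$, and

$$f_\beta(r)=2(\nu_1^*+\nu_2^*)(r-t).$$

The set $V\cap\{\min_i\nu_i\ge t\}$ contains $w_t$ and a small axis-parallel cube centered at $\nu^*$. By multi-affine interpolation, $m$ maps the eight vertices of the cube to a simplex in $\mathbb R^7$ with barycenter $m(\nu^*)$.

Suppose that $|\Phi-h_\beta|\le\varepsilon$ on $V$. The derivation of (11) applies to the eight vertices, with $R_i=\mathrm{id}$. The derivation of (12) applies to $w_t$, with $\mathrm{id}$ and $S$ in place of $S_1$ and $S_2$. They give

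$$\Bigl|\sum_j\alpha_j\beta_j-\beta\Bigr|\le C\varepsilon,\qquad\sum_j\alpha_j|f_{\beta_j}(t)|\le C\varepsilon.$$

Hence

$$2(\nu_1^*+\nu_2^*)=f_\beta'\le\sum_j\alpha_j|f_{\beta_j}'|+C\varepsilon\le C\varepsilon,$$

so $\varepsilon$ is bounded below independently of $g$. ∎

## 7 Conclusion

The gap between invariant-based networks and CSSV-NNs cannot be closed by a better finite list of invariants. Accuracy $\varepsilon$ on the class $\mathcal B^s$ requires a number of invariants of order $\varepsilon^{-5/s}$, and this order is attained. The exponent does not depend on whether energies or stresses are fitted, or on whether the material is incompressible. The number five counts the directions in the six-dimensional space of stretches and cofactor stretches. It is also the least number of parameters in a universal elementary family of trainable invariants.

These are worst-case statements. Their constants were not estimated, the size of the outer network was not restricted, and a particular material may well be described by a few invariants. For anisotropic materials, only the failure of finite lists was proved, and the sharp exponents remain open.

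## References

Bakaev, E., Brunck, F., & Yehudayoff, A. (2025). Approximation depth of convex polytopes. arXiv:2507.07779.

Ball, J. M. (1977). Convexity conditions and existence theorems in nonlinear elasticity. *Arch. Rational Mech. Anal.*, 63, 337–403.

Geuken, G.-L., Kurzeja, P., Wiedemann, D., & Mosler, J. (2025). Input convex neural networks: universal approximation theorem and implementation for isotropic polyconvex hyperelastic energies. arXiv:2502.08534.

Klein, D. K., Fernández, M., Martin, R. J., Neff, P., & Weeger, O. (2022). Polyconvex anisotropic hyperelasticity with neural networks. *J. Mech. Phys. Solids*, 159, 104703.

Linden, L., Klein, D. K., Kalina, K. A., Brummund, J., Weeger, O., & Kästner, M. (2023). Neural networks meet hyperelasticity: A guide to enforcing physics. *J. Mech. Phys. Solids*, 179, 105363.

Martonová, D., Goriely, A., & Kuhl, E. (2026). Generalized invariants meet constitutive neural networks: A novel framework for hyperelastic materials. *J. Mech. Phys. Solids*.

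Mielke, A. (2005). Necessary and sufficient conditions for polyconvexity of isotropic functions. *J. Convex Anal.*, 12, 291–314.

Rosakis, P. (1998). Characterization of convex isotropic functions. *J. Elasticity*, 49, 257–267.

Schneider, M. (2026a). Explicit criteria for non-expressivity in invariant-based polyconvex hyperelasticity. arXiv:2612.14419.

Schneider, M. (2026b). Procrustes atoms: Structure-preserving approximation of objective polyconvex hyperelasticity. arXiv:2612.12586.

Shephard, G. C. (1964). Approximation problems for convex polyhedra. *Mathematika*, 11, 9–18.

Tepole, A. B., Jadoon, A., Rausch, M., & Fuhg, J. N. (2025). Polyconvex physics-augmented neural network constitutive models in principal stretches. arXiv:2503.00575.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

Wiedemann, D., & Peter, M. A. (2023). Characterization of polyconvex isotropic functions. arXiv:2304.08385.

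Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 9, 1051–1094.

Wollner, M. P., Klein, D. K., Baaser, H., Holzapfel, G. A., & Neff, P. (2026). Concurrent enforcement of polyconvexity and true-stress-true-strain monotonicity in incompressible isotropic hyperelasticity: application to neural network constitutive models. arXiv:2605.20031.
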